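# Quality Sensitive Price Competition on Lattices with Additive Penalties: Rational Locking and a Storage Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the spectrum oligopoly of Ghosh and Sarkar, in which each primary chooses non-interfering locations and prices knowing only its own channel states. For channels that are either available or not, they showed that one rule is an equilibrium on node symmetric conflict graphs whatever the penalty function: draw a maximum independent set uniformly at random. They left open the case of $n\ge2$ available states that vary with location.

We treat this case on the infinite square, triangular and grid graphs, with additive penalties and i.i.d. states that all have positive probability. Translation invariant symmetric equilibria exist and have unique payoffs. These payoffs lock: every rational vector of payoff ratios that increases with quality persists on an open set of penalty parameters. A fixed list of translation invariant selection rules needs $\Omega\big((\log\frac1\epsilon)^{n(n-1)}\big)$ members if its mixtures, with equilibrium pricing at each location, are to give an $\epsilon$-equilibrium for all penalty parameters.

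When availability is below the percolation threshold, this bound is tight and payoffs are unique among all symmetric equilibria. In that regime, uniform choice among maximum weight independent sets is an equilibrium only for a nowhere dense set of parameters, however the states are weighted. In the same regime, for $n=2$, the large market payoffs are Cantor functions of demand on an interval of demands.

## I. Introduction

### A. Motivation

In a secondary spectrum market, license holders (primaries) lease idle channels to unlicensed users (secondaries). One channel can be leased at many locations, provided they form an independent set of the conflict graph. Ghosh and Sarkar [1] found symmetric Nash equilibria (NEs) of the resulting game in two settings. In the first, an available channel has one of $n$ qualities, which is the same at every location. In the second, the state varies with location, but $n=1$.

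Both equilibria have short descriptions. In the first setting, on a mean valid graph, a primary mixes over one fixed partition of the nodes into independent sets. In the second, on a node symmetric graph, it draws a maximum independent set of its available locations uniformly at random. This rule is called $\mathrm{SP}_{sym}$. Neither the partition nor $\mathrm{SP}_{sym}$ depends on how secondaries value quality.

The closing question of [1] is what happens when several qualities and spatial variation occur together. One might expect a weighted version of $\mathrm{SP}_{sym}$ to work, or at least some finite list of rules. We show that both expectations fail on the lattices considered in [1], already for two qualities and additive penalties.

### B. Our Contributions

Throughout, the conflict graph is the square, triangular or grid graph, penalties are additive, and states are i.i.d. with full support. We call the market *subcritical* if the probability of availability is below the site percolation threshold.

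*Characterization (Section III).* Translation invariant symmetric NEs correspond to the maximizer of a strictly concave function of $n$ variables. In a subcritical market, every symmetric NE, invariant or not, has these same payoffs at every node (Theorem 1).

*Locking (Section IV).* Let $u_j$ be the equilibrium profit from offering a channel of quality $j$. Every rational value of $(u_1:\dots:u_n)$ with $0<u_1<\dots<u_n$ occurs on an open set of penalty parameters. In a subcritical market the union of these sets is dense, and each contains at most one parameter at which a weighted $\mathrm{SP}_{sym}$ is an NE (Theorem 2).

*Storage (Section V).* To reach regret $\epsilon$ for all penalty parameters, a primary must hold $\Omega\big((\log\frac1\epsilon)^{n(n-1)}\big)$ translation invariant selection rules, even if it may mix them. In a subcritical market this many suffice (Theorem 3). The single rule of [1] is the case $n=1$, the only case in which the exponent vanishes.

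*Large markets (Section VI).* For $n=2$ in a subcritical market, we let the numbers of primaries and secondaries grow proportionally. On an interval of demands, the limiting payoffs are continuous and non-constant, yet locally constant outside a set of Hausdorff dimension zero (Theorem 4).

The last three results rest on one construction. Any integer relation among the payoffs can be realized as a tie between two optimal independent sets of a component whose size is linear in the coefficients (Lemma 3).

### C. Related Literature

Kasbekar and Sarkar [3] introduced the game with spatial reuse for one available state. Ghosh and Sarkar solved the single location game with $n$ states [2] and then the two settings above [1]. We take the pricing stage from these two papers. In the large market limit at one location, payoffs are step functions of demand with finitely many steps [2, Lemma 4]. We know of no earlier solution with several available states that vary with location.

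Staircases of ground states are familiar in statistical physics, both in disordered chains [4] and under long range repulsion [5]. The closest rigorous result we know concerns first-passage percolation. Extending work of Steele and Zhang [6], Krishnan, Rassoul-Agha and Seppäläinen [7] proved that two atoms in the weight distribution make the time constant non-differentiable at a dense set of weight shifts. The idea that local ties of positive density create corners belongs to this literature. Our construction supplies such ties for independent sets, for every relation among $n$ weights, with a size bound that yields matching upper and lower bounds.

The potential in Section III is of the type used by Beckmann, McGuire and Winsten [8]. The logarithmic cutoff in Appendix B is the usual test function for recurrence in the plane [9]. The exponent $n(n-1)$ counts cells in an arrangement of integer hyperplanes, a classical quantity related to Andrews' bound for lattice polytopes [10]. Our contribution is to show that the game requires that many rules.

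## II. System Model

There are $l$ primaries, and $m$ secondaries at each location, with $1\le m<l$.

### A. Conflict Graph and Channel States

The conflict graph $G$ has node set $\mathbb Z^2$. In the *square* graph, two nodes are adjacent if they differ by $\pm(1,0)$ or $\pm(0,1)$. The *triangular* graph also allows $\pm(1,1)$. The *grid* graph allows all of these and $\pm(1,-1)$.

A primary privately observes its states $J_a\in\{0,\dots,n\}$. They are independent across nodes and primaries, with $\Pr(J_a=j)=q_j>0$ for $j=0,\dots,n$. State $0$ cannot be sold. Let $G_J$ be the subgraph induced by the nodes with $J_a\ge1$. Let $C(a)$ be the component of $a$ in $G_J$, empty if $J_a=0$, and write $C=C(0)$.

The market is *subcritical* if $1-q_0$ is less than the site percolation threshold of $G$. This includes the range $(1-q_0)\deg G<1$ in which [1] bounds the component size. By [11, Theorem 3], a subcritical market has a constant $\kappa>0$ such that
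$$\Pr(|C|\ge L)\le e^{-\kappa L}\qquad\text{for all integers }L\ge1.\tag{1}$$

For a finite node set $S$, define $N(S)\in\mathbb Z^n$ by
$$N_k(S)=|\{a\in S:J_a\ge k\}|.$$
For $d\in\mathbb R^n$ we call $d\cdot N(S)$ the *$d$-weight* of $S$. Thus a node in state $j$ weighs $d_1+\dots+d_j$. We write $d>0$ if all coordinates are positive.

### B. Penalty Functions

An offer in state $j$ at price $p$ has penalty $p-h_j$, where $h_1<\dots<h_n$. At each node, secondaries buy up to $m$ offers in increasing order of penalty and reject penalties above $v$. Ties are broken at random, and a sale earns $p-c$. We assume $v+h_1>c$. These penalty functions belong to the class studied in [1].

Put $b_1=v+h_1-c$ and $b_k=h_k-h_{k-1}$ for $k\ge2$. Choose the unit of money so that $\sum_kb_k=1$. The *penalty parameter* $b$ then ranges over the open simplex
$$\Sigma=\{b\in\mathbb R^n:\ b>0,\ |b|_1=1\}.$$

### C. Strategy and Payoff of Each Primary

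A *selection rule* draws an independent set $I$ of $G_J$, given $J$. Its *supply* at node $a$ is the vector $\gamma_a$ with
$$\gamma_{a,k}=\Pr(a\in I,\ J_a\ge k).$$
The rule is *stationary* if the law of $(J,I)$ is translation invariant. We then write $\gamma$ for the common supply.

Let $W(x)=\Pr(\mathrm{Bin}(l-1,x)<m)$. This function is strictly decreasing on $[0,1]$, and $|W'|\le l$. No coordinate of a supply exceeds $1-q_0$, so $W$ is always evaluated at points where it is at least $W_0=W(1-q_0)>0$. Define
$$D_b(\gamma)=\big(b_1W(\gamma_1),\dots,b_nW(\gamma_n)\big).$$

**Lemma 1** ([2]; [1, Section III and Appendix D]). *Suppose all primaries use the same selection rule. Then the equilibrium price distribution of each offered state at each node is unique. Against these prices, the highest expected profit from offering state $j$ at node $a$ is*
$$u_{a,j}=d_{a,1}+\dots+d_{a,j},\qquad d_a=D_b(\gamma_a),\tag{2}$$
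*and the equilibrium prices attain it.*

Formula (2) is the additive case of the recursion in [1]. That recursion starts from $u_{a,1}=b_1W(\gamma_{a,1})$. At the penalty $x$ separating states $j-1$ and $j$, it gives $u_{a,i}=(x+h_i-c)W(\gamma_{a,j})$ for both $i=j-1$ and $i=j$. Subtraction yields (2).

### D. Solution Concept

Total profit is infinite on an infinite graph, so we compare strategies through finite changes.

**Definition 1.** A selection rule, with the prices of Lemma 1, is a *symmetric NE* if almost surely no change of $I$ at finitely many nodes gives an independent set of $G_J$ with a positive net gain in $\sum_{a\in I}u_{a,J_a}$.

On a finite graph this is the notion used in [1]. In a subcritical market it says that a primary chooses optimally in every component.

**Definition 2.** In a subcritical market, for nonzero $w\in\mathbb R^n$, the rule $\mathrm{SP}_w$ draws an independent set of maximum $w$-weight uniformly and independently in each component. Its supply is denoted $\gamma^w$.

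The rule $\mathrm{SP}_{sym}$ corresponds to $w=(1,0,\dots,0)$.

## III. Characterization of Symmetric NE

Let $K\subset\mathbb R^n$ be the set of supplies of stationary rules. It is convex because rules can be mixed. It is compact because the admissible invariant laws of $(J,I)$ form a weakly compact set. Put
$$H(d)=\max_{\gamma\in K}d\cdot\gamma,\qquad K_d=\{\gamma\in K:\ d\cdot\gamma=H(d)\}.$$
Selecting the isolated nodes of $G_J$ shows that $H(d)>0$ for $d>0$.

**Lemma 2.** *Let $d>0$. A stationary rule has its supply in $K_d$ if and only if almost surely no finite change increases the $d$-weight of $I$.*

The proof is in Appendix A.

**Theorem 1.** *Let $b\in\Sigma$.*

*(i) Exactly one $\gamma^*=\gamma^*(b)\in K$ satisfies $\gamma^*\in K_{d^*}$, where $d^*=D_b(\gamma^*)$. It depends continuously on $b$. A stationary rule is a symmetric NE if and only if its supply is $\gamma^*$.*

*(ii) In a subcritical market, every symmetric NE has $\gamma_a=\gamma^*$ at every node $a$.*

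We write $u_j=d_1^*+\dots+d_j^*$ for the equilibrium payoffs. For $n=1$, equality of payoffs across nodes was shown in [1] for the particular equilibrium $\mathrm{SP}_{sym}$. Part (ii), proved in Appendix B, gives it for all symmetric NEs of a subcritical market.

*Proof of Theorem 1(i).* The function
$$\Phi_b(\gamma)=\sum_kb_k\int_0^{\gamma_k}W(x)\,dx$$
is strictly concave and has gradient $D_b$. The condition $\gamma\in K_{D_b(\gamma)}$ is the first order condition for maximizing $\Phi_b$ over $K$. It therefore has a unique solution, which is continuous in $b$ by compactness. Lemmas 1 and 2 identify this condition with Definition 1. ∎

We record three facts for later use. First, if $d=D_b(\gamma)$ and $d'=D_b(\gamma')$, then
$$(d-d')\cdot(\gamma-\gamma')\le-\frac1l\sum_kb_k\big(W(\gamma_k)-W(\gamma'_k)\big)^2\le-\frac1l|d-d'|_1^2.\tag{3}$$
The first step uses $-l\le W'\le0$, and the second uses Cauchy–Schwarz with $|b|_1=1$.

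Second, every pair $d>0$, $\gamma\in K_d$ is an equilibrium up to the scale of $d$. Define $B(d,\gamma)\in\Sigma$ by
$$B(d,\gamma)_k\ \propto\ d_k/W(\gamma_k).\tag{4}$$
For $b=B(d,\gamma)$, the vector $D_b(\gamma)$ is a positive multiple of $d$, so $\gamma^*(b)=\gamma$. Conversely, every $b$ equals $B(d^*,\gamma^*)$. The map $B$ is continuous and is unchanged by scaling $d$.

Third, in a subcritical market, every stationary rule and every $d\in\mathbb R^n$ satisfy
$$\gamma=\mathbb E\frac{N(I\cap C)}{|C|},\qquad H(d)=\mathbb E\frac{\max_S d\cdot N(S)}{|C|}.\tag{5}$$
Here $S$ ranges over the independent subsets of $C$, and an empty $C$ contributes zero. To see this, let each selected node $a$ spread $N(\{a\})$ evenly over its component. By translation invariance, the origin sends and receives equal amounts in expectation. Optimizing in each component gives the second identity. In particular, $\gamma^w\in K_w$.

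## IV. Locking of the Payoffs

We first show that every integer relation among the weights creates a segment in $K_d$. We then deduce that rational payoff ratios persist under changes of $b$.

### A. The Comb Construction

Let $\beta=(\min_jq_j)^{36}$.

**Lemma 3.** *Let $d>0$, and let $z\in\mathbb Z^n$ be nonzero with $z\cdot d=0$. There are $\gamma^+,\gamma^-\in K_d$ such that*
$$\gamma^+-\gamma^-=\pi z\qquad\text{for some }\pi\ge\beta^{|z|_1}.$$

This lemma does not require subcriticality.

#### 1) Proof of Lemma 3

We build a tree, called the comb, whose two colour classes both have maximum weight and whose count vectors differ by $z$. We then place it in $G$. Write $T=|z|_1$ and $U=|d|_1$, so that $U$ is the weight of state $n$.

*Step 1: ordering the relation.* For each $k$, take $|z_k|$ copies of $\operatorname{sign}(z_k)d_k$. These $T$ terms sum to zero. We claim that they can be ordered so that the partial sums $y_0=0,y_1,\dots,y_T=0$ all lie in $[0,U]$.

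Suppose the current sum is $y\in[0,U]$ and some terms remain. If a remaining term $-d_k$ has $d_k\le y$, take it. Otherwise, since the remaining terms sum to $-y$, they include both a negative term $-d_k$ with $d_k>y$ and a positive term $d_{k'}$. The signs differ, so $k'\ne k$. Take the positive term. The new sum satisfies $y+d_{k'}<d_k+d_{k'}\le U$, which proves the claim.

*Step 2: the comb.* The spine is a path $s_1,\dots,s_{2T}$ of nodes in state $n$. Let the $i$th term be $\pm d_k$. Add a node $t_i$ in state $k$. Join it to $s_{2i-1}$ if the term is positive, and to $s_{2i}$ if it is negative. If $k\ge2$, also join $t_i$ to a new node $t_i'$ in state $k-1$.

This tree has at most $4T$ nodes. Let $A^+$ be the colour class containing the even spine nodes, and let $A^-$ be the other class. The spine contributes equally to $N(A^+)$ and $N(A^-)$. The nodes added for a term $\pm d_k$ contribute $\pm1$ to coordinate $k$ of the difference and nothing to the other coordinates. Hence
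$$N(A^+)-N(A^-)=z.\tag{6}$$

*Step 3: both classes are optimal.* Put the following nonnegative numbers on the edges.

| Edge | Number |
|---|---|
| $t_it_i'$ | $d_1+\dots+d_{k-1}$ |
| $t_i$ to the spine | $d_k$ |
| $s_{2i-1}s_{2i}$ | $U-\max(y_{i-1},y_i)$ |
| $s_{2i}s_{2i+1}$ | $y_i$ |

The numbers at each node add up to its weight. This is immediate for $t_i$ and $t_i'$. For a positive term, $y_i=y_{i-1}+d_k$, and the sums at $s_{2i-1}$ and $s_{2i}$ are
$$y_{i-1}+d_k+(U-y_i)=U,\qquad(U-y_i)+y_i=U.$$
For a negative term, $y_i=y_{i-1}-d_k$, and they are
$$y_{i-1}+(U-y_{i-1})=U,\qquad(U-y_{i-1})+d_k+y_i=U.$$
These identities include the ends of the spine, because $y_0=y_T=0$.

An independent set meets each edge at most once, so its weight is at most the sum of all the numbers. Each colour class meets every edge exactly once and attains this bound.

*Step 4: embedding.* Draw the honeycomb lattice on $\mathbb Z^2$ with all horizontal edges, and with the vertical edges from $(x,y)$ to $(x,y+1)$ for which $x+y$ is odd. Put $s_x=(x,0)$. For a positive term put $t_i=(2i-1,1)$ and $t_i'=(2i,1)$. For a negative term put $t_i=(2i,-1)$ and $t_i'=(2i-1,-1)$. This embeds the comb in the honeycomb lattice.

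Each of our graphs has a bipartite induced subgraph containing a honeycomb lattice:

- The square graph is itself such a subgraph.
- In the triangular graph, the nodes with $x+y\not\equiv0\pmod3$ induce a honeycomb lattice.
- In the grid graph, the nodes with $x+y$ even induce a square lattice.

The comb is connected, so its colouring agrees with that of the bipartite subgraph. Thus $A^+$ and $A^-$ are independent in $G$. Any additional edges of $G$ among the comb's nodes only eliminate competing independent sets, so both classes remain optimal.

*Step 5: two stationary rules.* Say that a translate of the comb *occurs* if its nodes have the prescribed states and all their other neighbours have state $0$. This fixes at most $36T$ states, so it has probability $\pi\ge\beta^T$. An occurring translate is a component of $G_J$. In particular, distinct occurring translates are disjoint.

Start with a stationary rule whose supply is in $K_d$. Overwrite its choice by $A^+$ on every occurring translate. Form a second rule using $A^-$ instead. Both rules are stationary. By Step 3 and Lemma 2, their supplies $\gamma^\pm$ lie in $K_d$. Summing over the positions of the origin in the comb and using (6) gives $\gamma^+-\gamma^-=\pi z$. ∎

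**Example 1.** Let states $1$ and $2$ weigh $2$ and $3$, so $d=(2,1)$. Take $z=(-1,2)$, with terms in the order $1,1,-2$. Then $A^+$ has five nodes in state $2$, while $A^-$ has three nodes in each state. Both weigh $15$. A primary can exchange two high quality offers for three low quality offers at no loss.

### B. Rational Payoff Ratios

Let $\rho(b)=d^*/|d^*|_1\in\Sigma$. Since $u_j/u_n=\rho_1+\dots+\rho_j$, this vector records the payoff ratios.

**Theorem 2.** *Let $n\ge2$.*

*(i) For every rational $r\in\Sigma$ there is a nonempty open set $\Sigma_r\subset\Sigma$ on which $\rho=r$.*

*(ii) In a subcritical market, $\bigcup_r\Sigma_r$ is dense in $\Sigma$. Each $\Sigma_r$ contains at most one $b$ at which some $\mathrm{SP}_w$ is a symmetric NE. Hence the set of all $b$ at which some $\mathrm{SP}_w$ is a symmetric NE is nowhere dense.*

Within $\Sigma_r$, primaries absorb a change in the secondaries' preferences entirely by changing how they break ties. Uniform tie-breaking cannot make this adjustment.

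#### 1) Proof of Theorem 2

*Part (i).* Since $r$ is rational, $r^\perp$ has a basis of integer vectors. Lemma 3, applied to each of them, shows that $K_r$ has dimension $n-1$. Its relative interior $K_r^\circ$ is therefore open in the hyperplane $r\cdot\gamma=H(r)$. A linear form maximized over $K$ at a point of $K_r^\circ$ is constant on $K_r$, so it is a multiple of $r$. Since $0\in K$ and $H(r)>0$, the multiple cannot be negative. Thus
$$w\ne0,\quad K_w\cap K_r^\circ\ne\emptyset\quad\Longrightarrow\quad w\text{ is a positive multiple of }r.\tag{7}$$

Define $\Sigma_r=\{b:\gamma^*(b)\in K_r^\circ\}$. It is nonempty by (4), and $\rho=r$ on it by (7).

To prove openness, fix $b\in\Sigma_r$. For $b'$ near $b$, put
$$\lambda=\frac{H(r)}{r\cdot\gamma^*(b')}\ge1.$$
The point $\lambda\gamma^*(b')$ lies in the hyperplane and tends to $\gamma^*(b)$ as $b'\to b$. So it belongs to $K_r^\circ$ when $b'$ is close enough. But $\gamma^*(b')$ maximizes over $K$ a linear form with positive maximum. This forces $\lambda=1$, and therefore $b'\in\Sigma_r$.

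*Part (ii).* Fix $b$, and let $d=\rho(b)$. For an integer $L$, consider the points $r\in\Sigma$ such that
$$\operatorname{sign}(z\cdot r)=\operatorname{sign}(z\cdot d)\quad\text{for all }z\in\mathbb Z^n\text{ with }|z|_\infty\le L.$$
This set contains $d$ and is defined by finitely many rational linear equations and strict inequalities. It therefore contains a rational point $r_L$ within $1/L$ of $d$. In a component with at most $L$ nodes, $d$ and $r_L$ have the same optimal independent sets.

Take a stationary NE for $b$, and replace it by $\mathrm{SP}_{r_L}$ on the components with more than $L$ nodes. The new supply lies in $K_{r_L}$. Each coordinate differs from that of $\gamma^*(b)$ by at most $\Pr(|C|>L)$. Move this supply by at most $1/L$ to a point $\gamma_L\in K_{r_L}^\circ$. Then
$$B(r_L,\gamma_L)\in\Sigma_{r_L},\qquad B(r_L,\gamma_L)\to B(d,\gamma^*(b))=b.$$
This proves density.

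Now suppose $\mathrm{SP}_w$ is an NE at $b\in\Sigma_r$. Then $\gamma^w=\gamma^*(b)$ lies in $K_w\cap K_r^\circ$. By (7), $\mathrm{SP}_w=\mathrm{SP}_r$, so $b=B(r,\gamma^r)$. Removing this one point from each $\Sigma_r$ leaves an open dense set on which no $\mathrm{SP}_w$ is an NE. ∎

**Remark 1.** For $n=2$ in a subcritical market, $u_2/u_1$ is a devil's staircase in $b_2/b_1$. It is continuous, nondecreasing, and locally constant on an open dense set, with a step at every rational number above $1$. Only monotonicity remains to be checked.

Let $0<y<y'$, $\gamma\in K_{(1,y)}$ and $\gamma'\in K_{(1,y')}$. The two optimality inequalities give $\gamma_2'\ge\gamma_2$ and $\gamma_1'\le\gamma_1$. By (4), the corresponding parameters satisfy
$$\frac{b_2'/b_1'}{b_2/b_1}\ge\frac{y'}{y}.$$
Since $u_2/u_1=1+y$, this proves monotonicity.

The same inequality makes the staircase locally Lipschitz, so irrational ratios occur on a set of positive measure. At such a ratio, all optimal sets of a component have the same count vector, and $\mathrm{SP}_{d^*}$ is an NE. Thus "nowhere dense" in Theorem 2 cannot be replaced by "of measure zero".

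## V. Storage Requirement

We now allow a primary to hold several stationary rules and to mix them with probabilities that depend on $b$. The rules may be arbitrarily complicated and may depend on $G,q,l,m$.

Suppose all primaries use a stationary rule with supply $\gamma$ and price as in Lemma 1. Each earns $d\cdot\gamma$ per node, where $d=D_b(\gamma)$. The best stationary deviation earns $H(d)$. We call $H(d)-d\cdot\gamma$ the *regret* of the rule at $b$.

**Definition 3.** An *$\epsilon$-menu* is a finite list of stationary rules such that, for every $b\in\Sigma$, some mixture of them has regret at most $\epsilon$. Let $M(\epsilon)$ be the least size of an $\epsilon$-menu.

**Theorem 3.** *Fix $G,n,q,l,m$. As $\epsilon\to0$,*
$$M(\epsilon)=\Omega\Big(\big(\log\tfrac1\epsilon\big)^{n(n-1)}\Big).$$
*In a subcritical market, $M(\epsilon)=\Theta\big((\log\frac1\epsilon)^{n(n-1)}\big)$.*

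In particular, for $n\ge2$ no finite list supports exact symmetric NEs for all additive penalties. Such a list exists in both settings of [1].

For $n=1$, any stationary rule of maximum supply has zero regret, so $M(\epsilon)=1$. We assume $n\ge2$ below.

### A. Proof of the Lower Bound

We first show that a menu must contain a nearly optimal rule for every weight vector in a cube. Lemma 3 then shows that one rule cannot serve two vectors lying well on opposite sides of an integer hyperplane with small coefficients. Finally, we bound the volume that one rule can serve.

Put $\nu=n-1$ and $Q=[1,2]^\nu$. For $\xi\in Q$, write $d_\xi=(1,\xi)$. We need the following fact, proved in Appendix C.

**Lemma 4.** *There is a constant $A=A(n)$ with the following property. For each integer $L\ge1$ there is a set $Q_L\subset Q$ of volume at least $1/2$ such that, whenever $\xi\in Q_L$, $\xi'\in Q$ and $|\xi-\xi'|_\infty\ge4L^{-n}$, some $z\in\mathbb Z^n$ satisfies*
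$$|z|_1\le AL,\qquad z\cdot d_\xi\ge L^{-\nu},\qquad z\cdot d_{\xi'}\le-L^{-\nu}.$$

Fix an $\epsilon$-menu and put
$$\eta=\frac{2n\big(\epsilon+\sqrt{l\epsilon}\big)}{W_0}.$$
Say that a rule with supply $\gamma$ *serves* $\xi$ if $d_\xi\cdot\gamma\ge H(d_\xi)-\eta$.

*Step 1: every $\xi\in Q$ is served by a member of the menu.* Choose $\gamma^*\in K_{d_\xi}$ and let $b=B(d_\xi,\gamma^*)$. Then $d^*=\lambda d_\xi$. Since $|d^*|_1\ge W_0$ and $|d_\xi|_1\le2n$, we have $\lambda\ge W_0/(2n)$.

Let $\gamma$ be the supply of a mixture with regret at most $\epsilon$ at $b$, and let $d=D_b(\gamma)$. Then
$$d\cdot(\gamma^*-\gamma)\le\epsilon,\qquad d^*\cdot(\gamma^*-\gamma)\ge0.$$
Together with (3), these give $|d-d^*|_1\le\sqrt{l\epsilon}$. As $|\gamma^*-\gamma|_\infty\le1$, it follows that
$$d^*\cdot(\gamma^*-\gamma)\le\epsilon+\sqrt{l\epsilon}.$$
Dividing by $\lambda$ shows that the mixture serves $\xi$. By linearity, one of its members does too.

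*Step 2: one rule serves only nearby points.* For small $\epsilon$, let $L$ be the largest positive integer with
$$\tfrac12L^{-\nu}\beta^{AL}>\eta.\tag{8}$$
Then $L=\Theta(\log\frac1\epsilon)$.

Suppose a rule with supply $\gamma$ serves $\xi,\xi'\in Q_L$, where $|\xi-\xi'|_\infty\ge4L^{-n}$. Take $z$ from Lemma 4. Write $x=z\cdot d_\xi$ and $x'=-z\cdot d_{\xi'}$, and put
$$t=\frac{x'}{x+x'},\qquad \hat d=t\,d_\xi+(1-t)\,d_{\xi'}.$$
Then $z\cdot\hat d=0$ and $tx\ge\frac12L^{-\nu}$. Lemma 3 gives $\gamma^\pm\in K_{\hat d}$ with $\gamma^+-\gamma^-=\pi z$ and $\pi\ge\beta^{AL}$. Therefore
$$\begin{aligned}
H(\hat d)+\eta&\ge\hat d\cdot\gamma+\eta\\
&\ge tH(d_\xi)+(1-t)H(d_{\xi'})\\
&\ge t\,d_\xi\cdot\gamma^++(1-t)\,d_{\xi'}\cdot\gamma^-\\
&=H(\hat d)+\pi tx.
\end{aligned}$$
This contradicts (8).

*Step 3: counting.* The points of $Q_L$ served by one rule lie in a cube of side $4L^{-n}$. By Step 1 these cubes cover $Q_L$. Hence
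$$M(\epsilon)\ge\tfrac12\,4^{-\nu}L^{n\nu}.\qquad∎$$

### B. Proof of the Upper Bound

Assume the market is subcritical, and let $L=\lceil\kappa^{-1}\log\frac1\epsilon\rceil$. Consider the hyperplanes $z^\perp$ with $z\in\mathbb Z^n$ and $0<|z|_\infty\le L$. There are $O(L^n)$ of them, including the coordinate hyperplanes. Any $P$ hyperplanes through the origin of $\mathbb R^n$ form $O(P^{n-1})$ open cells. Choose one vector $w$ in each cell of the positive orthant, and put $\mathrm{SP}_w$ on the menu. This uses $O(L^{n(n-1)})$ rules.

Every $d>0$ lies in the closure of the cell of some chosen $w$. For integer $z$ with $|z|_\infty\le L$, the inequality $z\cdot w\ge0$ then implies $z\cdot d\ge0$. Thus $\mathrm{SP}_w$ is optimal for $d$ in every component with at most $L$ nodes. By (5) and (1),
$$H(d)-d\cdot\gamma^w\le|d|_1\Pr(|C|>L)\le\epsilon|d|_1.\tag{9}$$

Given $b$, let $\gamma$ maximize $\Phi_b$ over the convex hull of the menu's supplies, and put $d=D_b(\gamma)$. The first order condition gives $d\cdot\gamma\ge d\cdot\gamma^w$ for every member of the menu. Since $|d|_1\le1$, inequality (9) bounds the regret by $\epsilon$. ∎

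## VI. Large Markets

By Remark 1, the steps in a market with finitely many primaries leave a set of positive measure uncovered. In the large market limit, as demand varies, the uncovered set has dimension zero.

Let $n=2$, fix $b$, and define the convex function $F(x)=H((x,1))$ for $x\ge0$. Let $\theta_0$ be its right derivative at $0$, and let $\theta_1$ be its left derivative at $b_1/b_2$. These quantities do not depend on $l$ or $m$.

**Theorem 4.** *Let $n=2$ and let the market be subcritical. Then $\theta_0<\theta_1$, and there is a continuous nondecreasing function $X$ from $(\theta_0,\theta_1)$ onto $(0,b_1/b_2)$ with the following properties.*

*(i) For each reduced fraction $i/j\in(0,b_1/b_2)$, the set where $X=i/j$ is an interval of length between $\beta^{i+j}$ and $e^{-\kappa\max(i,j)}$.*

*(ii) The set where $X$ is irrational has Hausdorff dimension zero.*

*(iii) If $l\to\infty$ and $m/l\to\theta\in(\theta_0,\theta_1)$, then*
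$$u_1\to b_2X(\theta),\qquad u_2\to b_2\big(1+X(\theta)\big).$$

### A. Proof of Theorem 4

If $\gamma\in K_{(x,1)}$, then $F(y)\ge F(x)+(y-x)\gamma_1$ for all $y\ge0$. Thus $\gamma_1$ lies in the subdifferential $\partial F(x)$.

Apply Lemma 3 with $d=(i/j,1)$ and $z=(j,-i)$. It shows that $\partial F(i/j)$ has length at least $\beta^{i+j}$. So $F$ has a corner at every positive rational and is strictly convex. In particular, $\theta_0<\theta_1$.

Let $X(\theta)$ be the unique $x$ with $\theta\in\partial F(x)$. Strict convexity makes $X$ continuous and nondecreasing, with the stated range. Its level sets are the intervals $\partial F(x)$, which proves the lower bound in (i).

Next, use (5) to split $F$ into the contributions from $|C|<L$ and from $|C|\ge L$. The first is piecewise linear, with corners only at fractions whose numerator and denominator are less than $L$. The second is convex, and by (1) its slopes lie in $[0,e^{-\kappa L}]$. Taking $L=\max(i,j)$ proves the upper bound in (i).

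For any $L$, those fractions divide the positive axis into at most $L^2$ open intervals. On each of them, the slope of $F$ varies by at most $e^{-\kappa L}$. The set where $X$ is irrational is therefore covered by $L^2$ intervals of length at most $e^{-\kappa L}$. Letting $L\to\infty$ proves (ii).

For (iii), write $\gamma$ for the equilibrium supply and put
$$x_l=\frac{d_1^*}{d_2^*}=\frac{b_1W(\gamma_1)}{b_2W(\gamma_2)}.$$
Then $\gamma_1\in\partial F(x_l)$. Any $\hat\gamma\in K_{(0,1)}$ satisfies
$$\gamma_2\le\hat\gamma_2\le\hat\gamma_1\le\theta_0<\theta.$$
By the law of large numbers, $W(\gamma_2)\to1$, and so $d_2^*\to b_2$.

Suppose that $\gamma_1\to\theta'$ along a subsequence.

- If $\theta'>\theta$, then $W(\gamma_1)\to0$ and $x_l\to0$. Hence $\gamma_1\to\theta_0<\theta$, a contradiction.
- If $\theta'<\theta$, then $W(\gamma_1)\to1$ and $x_l\to b_1/b_2$. Hence $\liminf\gamma_1\ge\theta_1>\theta$, a contradiction.

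Thus $\gamma_1\to\theta$, and $x_l=X(\gamma_1)\to X(\theta)$. The limits follow from $u_1=x_ld_2^*$ and $u_2=(1+x_l)d_2^*$. ∎

## VII. Conclusions and Future Work

We have characterized the stationary symmetric NEs with several location dependent qualities on three lattices, for additive penalties and i.i.d. states. A second quality is enough to make payoff ratios lock at every rational value above one, and to rule out any finite list of equilibrium rules. Since additive penalties belong to the class in [1], no extension of its results to that class can provide such a list. In subcritical markets we have determined the size of an approximate list up to a constant factor.

The characterization, the locking at each rational and the storage lower bound hold at every availability level. Our proofs of uniqueness among non-stationary NEs, density, the storage upper bound and Theorem 4 use (1). Whether these extend to availability at or above the percolation threshold remains open.

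## Appendix

### A. Proof of Lemma 2

Suppose $I$ almost surely admits no finite improvement. Draw $I'$ from any other stationary rule, using the same $J$. In a box $\Lambda$ of side $R$, replace $I$ by $I'$ and delete the nodes in the outer layer of the box. The result is independent. That layer has at most $4R$ nodes, so
$$d\cdot N(I\cap\Lambda)\ge d\cdot N(I'\cap\Lambda)-4R|d|_1.$$
Take expectations, divide by $R^2$ and let $R\to\infty$. This gives $d\cdot\gamma\ge d\cdot\gamma'$, so $\gamma\in K_d$.

Conversely, suppose a finite improvement has positive probability. Then for some box $\Lambda$ of side $R$, the best change confined to $\Lambda$ has expected gain $g>0$. Perform this change in every translate of $\Lambda$ by $V+(R+1)\mathbb Z^2$, where $V$ is independent and uniform on $\{0,\dots,R\}^2$. Break ties by a fixed order within the box. No edge joins two of these boxes, so the result is independent. The new rule is stationary and increases $d\cdot\gamma$ by $g/(R+1)^2$. Thus $\gamma\notin K_d$. ∎

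### B. Proof of Theorem 1(ii)

Given the same $J$, draw $I$ from any symmetric NE and $I^*$ from a stationary one. Put
$$\delta_a=|d_a-d^*|_1,\qquad Y_a=\big(\mathbf 1_{a\in I}-\mathbf 1_{a\in I^*}\big)\,(d_a-d^*)\cdot N(\{a\}).$$
In each component, $I$ is optimal for the weights given by the vectors $d_a$, and $I^*$ is optimal for $d^*$. Hence the sum of $Y_a$ over each component is nonnegative. Also $|Y_a|\le\delta_a$, and (3) gives
$$\mathbb EY_a=(d_a-d^*)\cdot(\gamma_a-\gamma^*)\le-\delta_a^2/l.$$

Let $\chi\ge0$ be a finitely supported function on the nodes. Let $\underline\chi_a$ be its minimum on $C(a)$, with $\underline\chi_a=\chi_a$ if $J_a=0$. Then $\sum_a\underline\chi_a^2Y_a\ge0$. Consequently,
$$\frac1l\sum_a\chi_a^2\delta_a^2\le-\mathbb E\sum_a(\chi_a^2-\underline\chi_a^2)Y_a\le2\sum_a\chi_a\delta_a\,\mathbb E(\chi_a-\underline\chi_a).$$
By Cauchy–Schwarz,
$$\sum_a\chi_a^2\delta_a^2\le4l^2\,\mathbb E\sum_a(\chi_a-\underline\chi_a)^2.$$

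Following a path in $C(a)$ from $a$ to a minimizer of $\chi$ gives
$$(\chi_a-\underline\chi_a)^2\le|C(a)|\sum_{xy\text{ an edge of }C(a)}(\chi_x-\chi_y)^2.$$
An edge $xy$ appears on the right for at most $|C(x)|$ nodes $a$. Therefore
$$\sum_a\chi_a^2\delta_a^2\le4l^2\,\mathbb E\big[|C|^2\big]\sum_{xy\text{ an edge of }G}(\chi_x-\chi_y)^2.$$
The expectation is finite by (1).

Fix a node $o$ and choose
$$\chi_a=\Big(1-\frac{\log(1+|a-o|_\infty)}{\log R}\Big)^+.$$
Then $\chi_o=1$. For $1\le k\le R$ there are $O(k)$ edges at distance about $k$ from $o$, and each contributes $O\big((k\log R)^{-2}\big)$. The edge sum is thus $O(1/\log R)$. Letting $R\to\infty$ gives $\delta_o=0$. Since $W$ is strictly decreasing and $b>0$, we obtain $\gamma_o=\gamma^*$. ∎

### C. Proof of Lemma 4

We use Minkowski's second theorem [12] in the following form: for a lattice of determinant $1$ in $\mathbb R^n$, the product of its $n$ successive minima in the maximum norm is at most $1$.

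Write $z=(z_1,\bar z)$ with $\bar z\in\mathbb Z^\nu$. The lattice
$$\Lambda_\xi=\{(L^\nu z\cdot d_\xi,\ \bar z/L):z\in\mathbb Z^n\}$$
has determinant $1$. Put $\mu=3^{-\nu}/4$. Let $Q_L$ consist of those $\xi\in Q$ for which $\Lambda_\xi$ has no nonzero vector of maximum norm less than $\mu$.

Such a short vector would have $0<|\bar z|_\infty\le L$, with $\bar z\cdot\xi$ within $\mu L^{-\nu}$ of an integer. For fixed $\bar z\ne0$ and uniform $\xi\in Q$, the number $\bar z\cdot\xi$ is uniform modulo $1$. Hence
$$\operatorname{vol}(Q\setminus Q_L)\le(3L)^\nu\cdot2\mu L^{-\nu}=\tfrac12.$$

Let $\xi\in Q_L$. All successive minima of $\Lambda_\xi$ are at least $\mu$, so Minkowski's theorem gives $n$ linearly independent lattice vectors of norm at most $\mu^{-\nu}$. Rounding coordinates with respect to these vectors shows that every point of $\mathbb R^n$ is within $R=n\mu^{-\nu}$ of $\Lambda_\xi$.

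Let $\sigma\in\{-1,1\}^\nu$ record the signs of $\xi'-\xi$, with either choice at a zero coordinate. Take a lattice point within $R$ of $(2R,-2R\sigma)$. Its integer vector $z$ satisfies
$$RL^{-\nu}\le z\cdot d_\xi\le3RL^{-\nu},\qquad RL\le-\sigma_i\bar z_i\le3RL\quad\text{for all }i.$$
It follows that
$$z\cdot d_{\xi'}=z\cdot d_\xi+\bar z\cdot(\xi'-\xi)\le3RL^{-\nu}-4RL^{1-n}=-RL^{-\nu}.$$
Finally, $|\bar z|_1\le3\nu RL$ and $|z_1|\le3R+2|\bar z|_1$. So $|z|_1\le9nRL$. Since $R\ge1$, the lemma holds with $A=9nR$. ∎
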